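\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,margin=25mm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Making Up for Privately Observed Mistakes\\ Supports Cooperation at a Logarithmic Horizon\\ in an N-Person Repeated Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a repeated $n$-person public goods game in which intended contributions fail at random and only the number of contributions is public. Choi and Huhh showed that threshold strategies are evolutionarily stable against one another for certain error rates. We extend their result to mutants of arbitrary memory. We also show that stable threshold strategies fail to exist at high error rates, fall short of full cooperation, and need an expected game length exponential in $n$. Our main result removes all three limitations, provided that each player notices whether her own contribution succeeded. For a fixed benefit and cost, any fixed error rate in $(0,1)$ and any $\eta>0$, we construct a pure strategy with cooperation rate at least $1-\eta$ that is stable whenever the expected game length is at least a constant times $\log n$. It repels, with one invasion barrier, every mutant that behaves differently from it with positive probability. The order $\log n$ cannot be improved by any Nash equilibrium. If players do not notice their own mistakes, a non-vanishing cooperation rate requires an expected length at least linear in $n$.

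\vspace{0.2in}\noindent\textbf{Keywords}: Evolutionary stability; Repeated public goods game; Implementation errors; Contrition; Group size\\
\noindent\textbf{JEL Classification}: C72, C73, H41
\end{abstract}

\section{Introduction}

Reciprocity faces two difficulties in a sizable group. The first is drift. When nobody errs, different cooperative strategies behave alike, and selection cannot remove the lenient ones that later admit defectors \citep{BL87,Joshi87,BR88}. The second is anonymity. When people do err and only the total contribution is observed, one deliberate defection is hard to detect among many accidental ones.

\citet{CH21} showed that mistakes can resolve the first difficulty. In their model an intended contribution fails with probability $\eps$, and the strategy $T_k$ keeps cooperating while at least $k+1$ contributions arrive in each round. Their main result (their Propositions 2, 3 and 5) is that each $T_k$ with $1\le k\le n-1$ is evolutionarily stable within the family $T_0,\dots,T_n$, if the continuation probability $\delta$ is high and $\eps$ lies in a band that depends on $k$.

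The second difficulty has its own literature. \citet{Green80}, \citet{Sab90}, \citet{AS01} and \citet{PRU14} showed that noisy aggregate monitoring destroys intertemporal incentives as the group grows. The sharpest general results we know are those of \citet{SW26}. They show that cooperation is impossible when the information generated per player and per round is much smaller than the discount rate, and that collective punishment works only under far more severe restrictions. Write $H=1/(1-\delta)$ for the expected number of rounds, which we call the \emph{horizon}. A single count carries at most $\log(n+1)$ units of information, so their bound points to a horizon nearly linear in $n$. Their positive results reach horizons close to $\log n$ when the information disclosed in each round grows in proportion to $n$, as it does when individuals are audited.

Other studies design strategies that repair mistakes. For two players, \citet{Sugden86} and \citet{Boyd89} obtained stability from contrition, by which a player who has erred accepts the consequences. For $n$ players, the all-or-none strategies of \citet{Hilbe17} and the friendly rivals of \citet{MB21} reach full cooperation as the error rate tends to zero. The latter equalize the players' numbers of defections, using a public record of each individual's actions in an undiscounted game. These results do not cover large anonymous groups at a fixed error rate, where many mistakes occur in every round.

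In this paper we show that such groups can sustain stable and nearly full cooperation at a horizon of order $\log n$, at any fixed error rate. We keep the payoffs, errors and public information of \citet{CH21}. We depart from their model in one respect. They assume for simplicity that a player is unaware of her own mistakes, whereas we let her see whether her own contribution arrived, as she would if she saw her payoff. She can then make up for a failure by trying again, and the group can check whether an exact total has been paid. This does not conflict with the information bound above, because the players' private observations jointly carry information of order $n$. However, nobody learns anything about anyone else except through the count.

Making amends is the idea of Sugden and Boyd. Accumulating anonymous contributions toward a target appears in \citet{MM00}, and \citet{KO06} showed that conditioning on one's own private history can improve on public strategies. The obstacle in our setting is procrastination. A player who owes a contribution would like to postpone it, since the game may end and she is unlikely to be the one for whom the group waits. Our main device charges interest on these unobserved debts through a lottery whose randomness comes from the mistakes themselves.

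Section \ref{sec:model} sets up the game, extends the stability of $T_k$ to arbitrary mutants, and establishes the limits of these strategies. Section \ref{sec:main} presents the make-up strategy and the main result, Proposition \ref{prop:main}. Section \ref{sec:short} shows that its horizon is of optimal order, and that no horizon of order below $n$ suffices if players are unaware of their mistakes.

\section{An $n$-Person Public Goods Game with Errors}\label{sec:model}

\subsection{Payoffs, information and stability}

Groups of $n$ players are drawn at random from an infinite population. In round $t=0,1,\dots$, player $i$ either attempts to contribute ($a_{it}=1$) or does not ($a_{it}=0$). Her realized contribution is $x_{it}=a_{it}\xi_{it}$. The variables $\xi_{it}$ are independent, and equal $1$ with probability $p=1-\eps$ and $0$ with probability $\eps\in(0,1)$. The \emph{count} is $Y_t=\sum_i x_{it}$, and the payoff in the round is
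\[
u_{it}=\frac bn Y_t-c\,x_{it},\qquad \frac bn<c<b .
\]
Thus $|u_{it}|\le b$, and the net cost of a contribution is $g=c-b/n>0$. The game continues with probability $\delta\in(0,1)$, so a player's payoff is $\E\sum_t\delta^tu_{it}$. The \emph{cooperation rate} is
\[
\rho=\frac1{nH}\sum_{i}\sum_t\delta^t\,\E a_{it}\in[0,1].
\]
The average payoff in the group equals $\rho\,p(b-c)H$, so $\rho$ is also the fraction of the greatest feasible average payoff that is attained.

After each round, player $i$ observes $x_{it}$ and $Y_t$. A \emph{strategy} chooses her action as an arbitrary function of her past observations and of a private random seed. It is \emph{blind} if it uses only the seed and the counts. The blind strategies are those available under the informational assumption of \citet{CH21}.

Consider a pure resident strategy $\sigma$ and a mutant $\tau$. Let the whole group follow $\sigma$, and let $D_j$ be the first round in which $\tau$, given the history of player $j$, would act differently from $\sigma$. Set $D_j=\infty$ if there is no such round, and define
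\[
\varphi(\tau)=\E\,\delta^{D_j}.
\]
If $\varphi(\tau)=0$, we call $\tau$ a \emph{clone} of $\sigma$. Any group made up of $\sigma$ and its clones behaves exactly like a group of residents, so selection cannot act between them. Clones arise because some histories never occur when mistakes are one-sided.

Let $W(\cdot\,|\,\mu)$ denote expected payoff when the mutant has population share $\mu$. We call $\sigma$ \emph{uniformly stable} if there is $\bar\mu>0$ such that
\[
W(\sigma\,|\,\mu)>W(\tau\,|\,\mu)\quad\text{for all }\mu\in(0,\bar\mu)\text{ and all }\tau\text{ that are not clones of }\sigma .
\]
This implies evolutionary stability in the usual sense within any set of strategies that contains no other clone of $\sigma$. Let $\Pi(\tau)$ be the payoff of $\tau$ when the other $n-1$ players are residents.

\begin{lemma}\label{lem:barrier}
If there is $\beta>0$ such that $\Pi(\tau)\le\Pi(\sigma)-\beta\varphi(\tau)$ for every $\tau$, then $\sigma$ is uniformly stable.
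\end{lemma}

\begin{proof}
Use the same errors and seeds for every composition of the group. If the mutants form the set $I$, play agrees with resident play before round $\min_{j\in I}D_j$. Hence every member's expected payoff is within $2bH|I|\varphi(\tau)$ of $\Pi(\sigma)$. A focal player has $K\sim\Bin(n-1,\mu)$ mutant partners, and $K+1\le2K$ when $K\ge1$. Therefore
\[
W(\sigma\,|\,\mu)-W(\tau\,|\,\mu)\ge\varphi(\tau)\left[\beta(1-\mu)^{n-1}-6bH(n-1)\mu\right].
\]
The bracket does not depend on $\tau$ and is positive for small $\mu$.
\end{proof}

\subsection{The stability and the limits of the $T_k$ strategies}

The strategy $T_k$, $k<n$, attempts in round $0$, and attempts in round $t+1$ if and only if $Y_t\ge k+1$. The strategy $T_n$ never attempts. For $1\le k\le n-1$, the payoff in a group of $T_k$ players is, as in \citet{CH21},
\begin{equation}\label{eq:Vk}
V_k=\frac{p(b-c)}{1-\delta+\delta\,\Prb(\Bin(n,p)\le k)} .
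\end{equation}
Their bands consist of the error rates at which $V_k>\Pi(T_n)$. The same condition protects $T_k$ against mutants of any memory, blind or not. Write $f(j)=\Prb(\Bin(n-1,p)=j)$.

\begin{prop}\label{prop:Tk}
Let $1\le k\le n-1$. The difference $V_k-\Pi(T_n)$ has the sign of $\delta V_kf(k)-g$. If it is positive, $T_k$ is uniformly stable. If it is negative, $T_k$ is not a Nash equilibrium.
\end{prop}

\begin{proof}
A player who follows $T_k$ has continuation value $V_k$ while the residents cooperate, and $0$ once they have stopped. A lone mutant cannot restart them, because $k\ge1$. During cooperation, her contribution affects the next round only if exactly $k$ others succeed, so withholding once loses $\beta_1=p(\delta V_kf(k)-g)$. After cooperation has stopped, attempting once loses $\beta_2=pg$. By telescoping, $V_k-\Pi(\tau)$ is the expected discounted sum of these losses over the rounds in which $\tau$ departs from $T_k$. For $T_n$ this is a positive multiple of $\beta_1$. If $\beta_1>0$, the sum is at least $\min(\beta_1,\beta_2)\varphi(\tau)$ for every $\tau$, and Lemma \ref{lem:barrier} applies.
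\end{proof}

The condition is demanding in three ways.

\begin{prop}\label{prop:limits}
Suppose that $T_k$ is a Nash equilibrium for some $1\le k\le n-1$. Then
\[
\eps<\frac{b-c}{b-b/n}\qquad\text{and}\qquad\rho\le1-\frac{\eps g}{p(b-c)} .
\]
Moreover, $H\ge e^{an}$ if $n\ge n_1$, where $a>0$ and $n_1$ depend only on $b$, $c$ and $\eps$.
\end{prop}

\begin{proof}
See Appendix \ref{app:limits}.
\end{proof}

We record these bounds as a benchmark. The loss of efficiency is of the kind found by \citet{RMM86}, and the exponential horizon is a counterpart, for this family, of the bound on collective punishment in \citet{SW26}.

\section{An $n$-Person Public Goods Game and Making Up for Errors}\label{sec:main}

\subsection{Introducing debts}

The \emph{make-up strategy} $R$ depends on positive integers $m,\ell,L,M$ with $M>2L$, and on a map $U$ from counts to $\{0,\dots,M-1\}$. It consists of five rules.

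\begin{enumerate}
\item \emph{Stages.} Each player begins a stage with a debt in $\{0,\dots,m\}$, and each of her realized contributions lowers it by one. She attempts if and only if her debt is positive. The \emph{balance} is the sum of all debts. A round is \emph{quiet} if it begins with zero balance and its count is zero. The stage ends with its $\ell$-th quiet round.

\item \emph{Cycles.} Play proceeds in cycles. Each cycle consists of a \emph{short stage}, in which every initial debt is $1$, followed by a \emph{long stage}.

\item \emph{Ledger.} Each cycle opens a new ledger with slots $0,\dots,M-1$, all holding the vector $(m,\dots,m)$. Number the rounds of each stage $r=0,1,\dots$. At the start of round $r$, the current vector of debts overwrites slot $r\bmod L$ in the short stage, and slot $L+(r\bmod L)$ in the long stage.

\item \emph{Lottery.} Let $Y$ be the count in the first round of the current cycle. The initial debts of this cycle's long stage are the vector in slot $U(Y)$ of the previous cycle's ledger. In the first cycle they all equal $m$.

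\item \emph{Overpayment.} If the balance ever becomes negative, the player never attempts again.
\end{enumerate}

No player needs to know a whole vector of debts. She stores her own coordinate and the sum of the coordinates, and updates them from $x_{it}$ and $Y_t$. Thus $R$ is a pure strategy that uses no labels, no communication and no external random device.

\subsection{The stability of the $R$ strategy}

The following proposition is our main result.

\begin{prop}\label{prop:main}
Fix $b>c>0$, $\eps_0\in(0,1/2)$ and $\eta\in(0,1)$. There is a constant $C$ with the following property. For every $n>b/c$, the parameters of $R$ can be chosen so that, for all $\eps\in[\eps_0,1-\eps_0]$ and all $\delta$ with
\[
\frac1{1-\delta}\ge C\log n,
\]
\begin{enumerate}
\item[(i)] $R$ is uniformly stable;
\item[(ii)] in a group of $R$ players, after every history of positive probability, each player's continuation payoff is at least $(1-\eta)p(b-c)H$. In particular, $\rho\ge1-\eta$.
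\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof has three steps, with $m$, $L$ and $M$ all of order $\log n$. First, the lottery usually selects a slot that was never overwritten, so a typical cycle collects $m+1$ contributions from everyone. Even the unluckiest of the $n$ players needs only slightly more than $m/p$ rounds to pay, so little time is spent waiting (Lemma \ref{lem:values}). Second, a debt that stays open for one more round enters one more slot, and so runs an additional risk of about $1/M$ of being charged again. In a large group this interest outweighs the gain from postponement, which is of order $1/H$. In a small group no lottery is needed, because the risk of delaying everybody suffices (Lemmas \ref{lem:debt} and \ref{lem:withhold}). Third, a player might pay someone else's debt to speed up the group. The true debtor then keeps attempting after the balance reaches zero, and is very likely to trigger rule 5 (Lemma \ref{lem:over}).

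A single strategy therefore serves the whole interval $[\eps_0,1-\eps_0]$, which may be as wide as we wish. No run of mistakes ends cooperation under $R$, whereas a group of $T_k$ players eventually stops with probability one. Also, no blind strategy is a clone of $R$, since after $Y_0=1$ the action of $R$ depends on the player's own outcome. In particular, $R$ is evolutionarily stable in the ordinary sense when it is added to the strategy set of \citet{CH21}.

\section{The Case Where the Horizon is Short}\label{sec:short}

We now show that no equilibrium improves on the order $\log n$. The two propositions of this section allow mixed and asymmetric equilibria. They apply to every stable strategy, since a stable strategy is a best reply to itself.

\begin{prop}\label{prop:lower}
Let $K=\lfloor\log n/(2\log(1/\eps))\rfloor$. Every Nash equilibrium satisfies
\[
\rho\le\frac bc\left(e^{-K/H}+\frac1{2p\,n^{1/4}}\right).
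\]
Hence, for fixed $b$, $c$ and $\eps$, the cooperation rate tends to zero if $n\to\infty$ and $H/\log n\to0$.
\end{prop}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The reason is that many players would fail in all of the first $K$ rounds even if they tried, and a defector can hide among them. They play the role of the ``bad apples'' of \citet{SW23b}.

The next proposition shows that awareness of one's own mistakes cannot be dropped from Proposition \ref{prop:main}. Its proof adapts the variance method of \citet{SW23a,SW26} to one-sided errors.

\begin{prop}\label{prop:blind}
Every Nash equilibrium in blind strategies satisfies
\[
\rho\le\frac bg\sqrt{\frac{2pH}{\eps n}} .
\]
This holds even if only blind deviations are allowed.
\end{prop}

\begin{proof}
See Appendix \ref{app:blind}.
\end{proof}

To summarize, fix $b$, $c$, $\eps$ and a target cooperation rate in $(0,1)$, and let $n$ grow. The $T_k$ strategies need a horizon exponential in $n$, if they reach the target at all. Blind strategies need a horizon at least linear in $n$. When players notice their own mistakes, a horizon of order $\log n$ is necessary and sufficient.

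\section{Conclusion}

Players who privately make up for their mistakes can sustain nearly full cooperation, at any fixed error rate, in groups whose size is exponential in the expected length of the game. The strategy that achieves this repels every mutant that ever behaves differently, and no equilibrium achieves it at a horizon of smaller order.

The result has limits. The construction relies on exact counts and on the one-sided errors of the original model, and our constant $C$ is very large. We do not claim that $R$ is optimal at histories that follow an overpayment. These never occur among residents, and clones that differ only there are neutral. Finally, we have shown that cooperation persists once established. How it could arise in a population of defectors is a separate question.

\appendix

\section{The Proof of Proposition \ref{prop:limits}}\label{app:limits}

\begin{proof}
By Proposition \ref{prop:Tk}, $\delta V_kf(k)\ge g$. Also
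\begin{equation}\label{eq:tail}
\Prb(\Bin(n,p)\le k)=\eps f(k)+\sum_{j<k}f(j).
\end{equation}
Together with (\ref{eq:Vk}), this gives
\[
\rho\,p(b-c)=(1-\delta)V_k\le p(b-c)-\delta V_k\eps f(k)\le p(b-c)-\eps g,
\]
which is the bound on $\rho$. Since $\rho>0$, we have $\eps g<(1-\eps)(b-c)$, which is the bound on $\eps$.

Now let $n\ge2b/c$, so that $g\ge c/2$, and put $\Gamma=2(b-c)/c$. Substituting (\ref{eq:Vk}) and (\ref{eq:tail}) into $\delta V_kf(k)\ge g$ gives
\begin{equation}\label{eq:hazard}
\Gamma f(k)\ge\frac1H+\sum_{j<k}f(j).
\end{equation}
Fix an integer $K>2\Gamma$. The ratio $f(j-1)/f(j)=j\eps/((n-j)p)$ is a continuous increasing function of $j/n$ that equals $1$ at $j/n=p$. Choose $s\in(0,p/2)$ so that the ratio is at least $2^{-1/K}$ whenever $j/n\ge p-2s$, and let $n\ge K/s$. If $k\ge(p-s)n$, then each of $f(k-1),\dots,f(k-K)$ is at least $f(k)/2$, contradicting (\ref{eq:hazard}). Hence $k<(p-s)n$. By (\ref{eq:tail}) and Hoeffding's inequality, $\eps f(k)\le e^{-2s^2n}$. Then (\ref{eq:hazard}) gives $H\ge\eps e^{2s^2n}/\Gamma$, and we may take $a=s^2$.
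\end{proof}

\section{The Proof of Proposition \ref{prop:main}}\label{app:main}

We fix the parameters, prove five lemmas, and then combine them. We may assume $\eta\le1/2$. Implied constants depend only on $b,c,\eps_0,\eta$. Put
\[
v=\frac{(b-c)\eps_0}2,\qquad\gamma=\frac{\eta v}{8b}\le\frac{\eps_0}{32},
\]
and choose $\ell$ with $(1-\eps_0)^\ell\le v/(4b)$. The number of attempts needed for one success has log moment generating function $\lambda/p+O(\lambda^2)$ as $\lambda\to0$, uniformly for $p\in[\eps_0,1-\eps_0]$. Fix $\lambda>0$ for which this is at most $(1+\gamma)\lambda/p$ for all such $p$. Set
\[
m=\left\lceil\frac{2\lambda^{-1}\log n+2\ell+1}{\gamma}\right\rceil,\qquad
L=\left\lceil\frac{4(m+1)}{\eps_0}\right\rceil,\qquad
M=\left\lceil\frac{4L}\gamma\right\rceil .
\]
With $w=\lceil n^{1/4}\rceil$ and the constant $n_0$ of Lemma \ref{lem:basic} below, define
\[
U(y)=\begin{cases}\lfloor y/w\rfloor\bmod M&\text{if }n\ge n_0,\\ M-1&\text{if }n<n_0.\end{cases}
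\]
Slot $M-1$ is never overwritten, so the lottery is switched off when $n<n_0$. None of these choices depends on $\eps$ or $\delta$. We assume that
\begin{equation}\label{eq:H}
H\ge\frac{8M}\gamma,\qquad\text{and, if }n<n_0,\qquad H\ge\frac{32\,bL}{v\,\eps_0^{(n+1)m}} .
\end{equation}
Since $M=O(\log n)$ and the second condition concerns finitely many $n\ge2$, (\ref{eq:H}) follows from $H\ge C\log n$ for a suitable $C$. Finally, put $\bar N=(1+2\gamma)(m+1)/p$. We will repeatedly use $\delta^N\ge1-N/H$ and
\begin{equation}\label{eq:sizes}
m\le\bar N\le\frac L2\le\frac{\gamma M}8,\qquad \bar N\le\gamma H,\qquad\delta^L\ge\frac12,\qquad pH\ge256M .
\end{equation}

Fix a player $i$, and keep her accounts by the rules of $R$ whatever strategy she uses. The \emph{state} at the start of a round lists the type of the current stage, the numbers of rounds and of quiet rounds it has had, all debts, and the current ledger. In the first round of a cycle it also lists the previous ledger. In later rounds of a short stage it instead lists the initial debts selected for the long stage. A state is \emph{regular} if all vectors it lists lie in $\{0,\dots,m\}^n$, current debts in a short stage are at most $1$, and all slots $u\ge2L$ hold $(m,\dots,m)$. Play stays in regular states as long as nobody contributes while her debt is zero. Let $V(s)$ be the continuation payoff of $i$ when everyone follows $R$ from the regular state $s$.

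Let $G(\Lambda)$ be this payoff at the start of a cycle when the previous ledger is $\Lambda=(q^0,\dots,q^{M-1})$. For $q\in\{0,\dots,m\}^n$ and $z\in\{0,1\}^n$, let $F(q,z)$ be the payoff from the start of a cycle if the contributions in its first round are $z$ and its long stage is assigned the initial debts $q$. Then
\begin{equation}\label{eq:G}
G(\Lambda)=\sum_{u=0}^{M-1}\E\left[\ind\{U=u\}\,F(q^u,z)\right],
\end{equation}
where $z$ has independent Bernoulli$(p)$ coordinates and $U=U(\sum_jz_j)$.

\begin{lemma}\label{lem:basic}
(a) Start from a regular state, and fix any outcome of the current round in which only debtors contribute. Whatever debts in $\{0,\dots,m\}^n$ are assigned to the long stage, the expected number of rounds left in the cycle under $R$, including the current round, is at most $\bar N$.

(b) There is $n_0$, depending only on $b,c,\eps_0,\eta$, such that for $n\ge n_0$, every slot $u$, and $Y'\sim\Bin(n-1,p)$,
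\[
\frac1{2M}\le\Prb(U=u)\le\frac2M,\qquad 8b\bar N\,\Prb\big(U(Y'+1)\ne U(Y')\big)\le\frac g{512M}.
\]
\end{lemma}

\begin{proof}
(a) If all debts are at most $k$, the time until they are paid is the maximum of $n$ sums of at most $k$ independent waiting times. By Jensen's inequality, its mean is at most
\[
\lambda^{-1}\log\big(ne^{(1+\gamma)\lambda k/p}\big)=(1+\gamma)k/p+\lambda^{-1}\log n .
\]
Add the bounds for $k=1$ and $k=m$, the $2\ell$ quiet rounds, and the current round. The total is at most $(1+\gamma)(m+1)/p+\gamma m\le\bar N$.

(b) The laws $\Bin(n,p)$ and $\Bin(n-1,p)$ are unimodal, and their atoms are at most some $\alpha=O(n^{-1/2})$. For any modulus $K$, the difference between the probabilities of two residue classes is a sum of increments of the mass function over disjoint intervals. By unimodality it is at most $\alpha$ in absolute value. Each class therefore has probability within $\alpha$ of $1/K$. Taking $K=wM$ gives $|\Prb(U=u)-1/M|\le w\alpha$. Taking $K=w$ gives $\Prb(U(Y'+1)\ne U(Y'))\le1/w+\alpha$. Both bounds are $O(n^{-1/4})$, whereas $\bar N\le M=O(\log n)$ and $g\ge c/2$ for large $n$.
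\end{proof}

In particular, for every $n$, including $n<n_0$,
\begin{equation}\label{eq:slots}
\Prb(U=u)\le2/M\ \text{ for }u<2L,\qquad\Prb(U<2L)\le\gamma .
\end{equation}

\begin{lemma}\label{lem:values}
(a) Any two values of $F$ differ by at most $8b\bar N$.

(b) Every regular state satisfies $V(s)\ge(1-\eta)p(b-c)H\ge vH$.
\end{lemma}

\begin{proof}
Let $N$ be the number of rounds left in the cycle and $\Lambda'$ its final ledger. The payoff in these rounds is at most $bN$ in absolute value, and $(1-\delta^N)|G(\Lambda')|\le(N/H)\,bH$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:near}
|V(s)-\E G(\Lambda')|\le2b\bar N,
\end{equation}
and the same holds with $F(q,z)$ in place of $V(s)$.

(a) Let $S_F$ and $S_G$ be the differences between the largest and smallest values of $F$ and of $G$. By (\ref{eq:near}), $S_F\le S_G+4b\bar N$. All ledgers agree in the slots $u\ge2L$, so (\ref{eq:G}) and (\ref{eq:slots}) give $S_G\le\gamma S_F\le S_F/2$. Hence $S_F\le8b\bar N$.

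(b) Consider a whole cycle, of length $N$. If $U\ge2L$, everyone contributes $m+1$ times, and $i$ earns at least $(m+1)(b\delta^N-c)$ during the cycle. Otherwise she earns at least $-(m+1)c$. By (\ref{eq:sizes}) and (\ref{eq:slots}), her expected earnings are at least $P=(m+1)(b-c-2b\gamma)>0$. Starting from a ledger that minimizes $G$, we obtain $\min G\ge P+\E[\delta^N]\min G$. Since $0<1-\E\delta^N\le\bar N/H$,
\[
\min G\ge\frac{PH}{\bar N}=pH\,\frac{b-c-2b\gamma}{1+2\gamma}\ge pH(b-c-4b\gamma).
\]
By (\ref{eq:near}), $V(s)\ge H\,(p(b-c)-6b\gamma)$. The claim follows from $6b\gamma\le\eta v$ and $p(b-c)\ge2v$.
\end{proof}

The next lemma is the central step. Call two regular states $(A,B)$ a \emph{pair} if they are not at the first round of a cycle, their current stage has had no quiet round, and they differ only in that the current debt of $i$ is larger by one in $B$.

\begin{lemma}\label{lem:debt}
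Every pair satisfies $\delta\,(V(A)-V(B))\ge g+\beta_0$, where $\beta_0=g/(256M)$ if $n\ge n_0$, and $\beta_0=v\,\eps_0^{(n+1)m}/32$ if $n<n_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: coupling.} Let the debt of $i$ be $d$ in $A$ and $d+1\le m$ in $B$. Number the rounds from the present one as $0,1,\dots$, and run the current stage from both states with the same errors. Let $J$ be the round in which $\xi_{it}=1$ for the $(d+1)$-th time. Then $J\ge d$ and $\E(J+1)=(d+1)/p\le\bar N$. The contributions made during the stage are the same in both plays, except that $i$ makes one more in $B$, in round $J$.

Suppose the stage lasts $N$ more rounds from $A$ and $N+Z$ more rounds from $B$, where $Z\ge0$. Let $A'$ and $B'$ be the states in which the next stage begins. Then
\begin{equation}\label{eq:couple}
V(A)-V(B)=g\,\E\delta^J+\E X,\qquad X=\delta^N\left[V(A')-V(B')+(1-\delta^Z)V(B')\right].
\end{equation}

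\emph{Step 2: the two ledgers.} The states $A'$ and $B'$ differ only in the slots belonging to the stage just completed. Denote the entries of their ledgers by $q_A^u$ and $q_B^u$. By (\ref{eq:G}), for given $A'$ and $B'$,
\begin{equation}\label{eq:ledger}
V(A')-V(B')=\kappa\sum_{u<2L}\E\left[\ind\{U=u\}\big(F(q_A^u,z)-F(q_B^u,z)\big)\right]
\end{equation}
with $\kappa\in[1/2,1]$. Indeed, $\kappa=1$ if the completed stage was long. If it was short, the following long stage can be run identically from $A'$ and $B'$, and it writes only to other slots. Then $\kappa$ is the expected discount over that stage, which is at least $1-\bar N/H$.

Let $e_i$ be the $i$-th unit vector. The debt vector in $B$ exceeds that in $A$ by $e_i$ at the start of rounds $0,\dots,J$, and equals it afterwards. Hence $q_B^u\in\{q_A^u,\,q_A^u+e_i\}$, except in at most $\min(Z,L)$ slots overwritten during the $Z$ additional rounds. If $Z=0$ and $N\le L$, then $J<N$ and none of the $N$ new entries is overwritten. In that case exactly $J+1\ge d+1$ slots satisfy $q_B^u=q_A^u+e_i$.

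\emph{Step 3: a larger debt is costly.} Let $\nu$ be the minimum of $F(q,z)-F(q+e_i,z)$ over all $z$ and all $q$ with $q_i<m$, and let $\nu^-=\max(-\nu,0)$. By Lemma \ref{lem:values}(a), (\ref{eq:sizes}) and (\ref{eq:slots}), each exceptional slot contributes at least $-16b\bar N/M\ge-v/4$ to the sum in (\ref{eq:ledger}). The other slots together contribute at least $-\gamma\nu^-$. By Lemma \ref{lem:values}(b),
\[
(1-\delta^Z)V(B')\ge v\sum_{r<Z}\delta^r\ge\frac v2\min(Z,L).
\]
Consequently,
\begin{equation}\label{eq:X}
X\ge\delta^N\left[\frac v4\min(Z,L)-\gamma\nu^-\right].
\end{equation}
Since $\E\delta^J\ge1/2$, every pair satisfies $V(A)-V(B)\ge g/2-\gamma\nu^-$.

The plays defining $F(q,z)$ and $F(q+e_i,z)$ can be run identically through the short stage, and they then begin the long stage in a pair. The expected discount over the short stage lies in $[1/2,1]$, so $\nu\ge g/4-\gamma\nu^-$. If $\nu$ were negative, this would read $(1-\gamma)\nu\ge g/4$, which is impossible. Hence $\nu^-=0$ and $\nu\ge g/4$. By (\ref{eq:X}), we always have $X\ge0$, and
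\begin{equation}\label{eq:delay}
X\ge v/8\qquad\text{if }N\le L\text{ and }Z\ge1 .
\end{equation}
Moreover, (\ref{eq:couple}) and $\delta\ge1/2$ give
\begin{equation}\label{eq:margin}
\delta\,(V(A)-V(B))-g\ \ge\ \frac12\E X-\frac{g(d+1)}{pH}.
\end{equation}

\emph{Step 4: large groups.} Let $n\ge n_0$. If $N\le L$ and $Z=0$, then Step 2 and Lemma \ref{lem:basic}(b) give
\[
X\ge\delta^L\kappa\,\frac{d+1}{2M}\,\nu\ge\frac{g(d+1)}{32M}.
\]
Because $g(d+1)/M\le b\gamma\le v$, (\ref{eq:delay}) gives the same lower bound if $N\le L$ and $Z\ge1$. By Markov's inequality, $\Prb(N\le L)\ge1/2$, so $\E X\ge g(d+1)/(64M)$. Since $pH\ge256M$, the right side of (\ref{eq:margin}) is at least $g(d+1)/(256M)\ge\beta_0$.

\emph{Step 5: small groups.} Let $n<n_0$. Consider the event that $\xi_{jt}=1$ for all $j\ne i$ and $t<m$, while $\xi_{it}=0$ for $t<m$ and $\xi_{it}=1$ for $m\le t<2m$. Its probability is at least $\eps_0^{(n+1)m}$. On this event, $J=m+d$ is later than every contribution made in the stage from $A$. Thus $Z\ge1$, and $N\le2m+\ell\le L$. By (\ref{eq:delay}) and (\ref{eq:H}), the right side of (\ref{eq:margin}) is at least $v\,\eps_0^{(n+1)m}/16-bL/H\ge\beta_0$.
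\end{proof}

\begin{lemma}\label{lem:withhold}
Suppose that $i$ has positive debt in a regular state $s$ and the others follow $R$. If she withholds once and then follows $R$, her payoff is at most $V(s)-p\beta_0/2$.
\end{lemma}

\begin{proof}
Withholding changes nothing if $\xi_{it}=0$, so condition on $\xi_{it}=1$, which has probability $p$. Fix the others' outcomes. If the round is not the first of a cycle, the states reached by attempting and by withholding form a pair. The loss is then $\delta(V(A)-V(B))-g\ge\beta_0$.

In the first round of a cycle, let $z$ be the vector of contributions if $i$ withholds, and let $Y'=\sum_jz_j\sim\Bin(n-1,p)$. Let $q$ and $q'$ be the entries in slots $U(Y'+1)$ and $U(Y')$ of the previous ledger. The loss is
\[
\big[F(q,z+e_i)-F(q,z)\big]+\big[F(q,z)-F(q',z)\big].
\]
The first bracket equals $\delta(V(A)-V(B))-g$ for a pair, so it is at least $\beta_0$. The second vanishes if $n<n_0$. If $n\ge n_0$, its expectation is at least $-\beta_0/2$, by Lemmas \ref{lem:values}(a) and \ref{lem:basic}(b).
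\end{proof}

\begin{lemma}\label{lem:over}
Suppose that $i$ has zero debt in a regular state and the others follow $R$. Conditional on her making a contribution in this round, her expected payoff from this round on is at most $vH/2$, whatever she does later.
\end{lemma}

\begin{proof}
The others contribute at most $(n-1)m$ more times in the current stage, and her own contributions only lower her payoff. She therefore earns at most $bm$ unless a further stage begins without rule 5 having been triggered.

For that to happen, the balance, which never rises within a stage, must reach zero and stay there for $\ell$ consecutive rounds. The debt of $i$ is now negative. So in the first round that begins with zero balance, some other player has positive debt. That player keeps attempting, and must fail $\ell$ times in a row. This has probability at most $\eps^\ell$. The payoff of $i$ is thus at most $bm+\eps^\ell bH\le b\gamma H+vH/4\le vH/2$.
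\end{proof}

We can now prove Proposition \ref{prop:main}.

\begin{proof}
A group of $R$ players visits only regular states, so (ii) follows from Lemma \ref{lem:values}(b).

For (i), let $i$ use any strategy $\tau$ against $n-1$ residents. Stop the game at her first contribution made with zero debt, and pay her $vH/2$ in that round in place of all payoffs from that round on. By Lemma \ref{lem:over}, this does not lower her expected payoff. Denote the modified payoffs by $\tilde u_t$ and the states by $s_t$, with $V=0$ after the stop. All states before the stop are regular.

Condition on the entire past and on her current action. If the action is the one prescribed by $R$, the expectation of $\tilde u_t+\delta V(s_{t+1})$ is $V(s_t)$. If she withholds while in debt, it is at most $V(s_t)-p\beta_0/2$, by Lemma \ref{lem:withhold}. If she attempts with zero debt, it is $\eps V(s_t)+pvH/2\le V(s_t)-pvH/2$, by Lemma \ref{lem:values}(b). Put $\beta=\frac p2\min(\beta_0,vH)$. Multiplying by $\delta^t$, summing, and using the boundedness of $V$, we obtain
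\[
\Pi(\tau)\le\Pi(R)-\beta\,\E\sum_t\delta^t\,\ind\{\tau\text{ departs from }R\text{ in round }t\},
\]
where the sum runs up to and including the stopping round. The first departure occurs no later than that round, so the expectation is at least $\varphi(\tau)$. Lemma \ref{lem:barrier} completes the proof.
\end{proof}

\section{The Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $E_i$ be the event that $\xi_{it}=0$ for all $t<K$, and let $N\sim\Bin(n,\eps^K)$ be the number of these events that occur. Put $X=\sum_{t<K}\delta^tY_t/n\in[0,H]$. In equilibrium, $\E X\ge pH(\rho-\delta^K)$.

If $i$ never attempts, the first $K$ counts have the same law as they have in equilibrium conditional on $E_i$. This deviation therefore earns at least $b\,\E[X\,|\,E_i]$. We average over $i$ and apply the Cauchy--Schwarz inequality, using $\operatorname{Var}X\le H^2/4$ and $\operatorname{Var}N\le n\eps^K$. This gives
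\[
\rho\,p(b-c)H\ \ge\ b\,\frac{\E[XN]}{n\eps^K}
= b\,\E X+b\,\frac{\operatorname{Cov}(X,N)}{n\eps^K}
\ \ge\ bpH(\rho-\delta^K)-\frac{bH}{2\sqrt{n\eps^K}} .
\]
The claim follows by rearranging, since $\delta^K\le e^{-K/H}$ and $n\eps^K\ge\sqrt n$.
\end{proof}

\section{The Proof of Proposition \ref{prop:blind}}\label{app:blind}

\begin{proof}
Let $\mathcal F_t$ be generated by all seeds and by the counts before round $t$. Because strategies are blind, $a_{it}$ and $k_t=\sum_ia_{it}$ are $\mathcal F_t$-measurable. Let $Z_{it}=\E[\sum_{r\ge t}\delta^{r-t}u_{ir}\,|\,\mathcal F_t]$. Given $\mathcal F_t$, future play depends on round $t$ only through its count. So $Z_{i,t+1}=h(Y_t)$ for a function $h$ determined by $i$ and $\mathcal F_t$. Put $s_{it}^2=\operatorname{Var}(Z_{i,t+1}\,|\,\mathcal F_t)$.

On the event $a_{it}=1$, let $\Delta_{it}$ be the conditional mean of $h(Y'+1)-h(Y')$, where $Y'\sim\Bin(k_t-1,p)$. Withholding in round $t$ alone is a blind deviation and is not profitable, so $g\,\E a_{it}\le\delta\,\E[a_{it}\Delta_{it}]$. Given $\mathcal F_t$, we have $\operatorname{Cov}(h(Y_t),Y_t)=k_tp\eps\,\Delta_{it}$ and $\operatorname{Var}Y_t=k_tp\eps$. Hence
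\begin{equation}\label{eq:ic}
g\,\E a_{it}\le\E\left[\frac{a_{it}\,\delta s_{it}}{\sqrt{k_tp\eps}}\right],
\end{equation}
where terms with $k_t=0$ are read as zero.

Let $\bar u_{it}=\E[u_{it}\,|\,\mathcal F_t]$. Then $|\bar u_{it}|\le pb$, $|Z_{it}|\le pbH$, and $\delta\,\E[Z_{i,t+1}\,|\,\mathcal F_t]=Z_{it}-\bar u_{it}$. Therefore
\[
\delta^2\E s_{it}^2=\delta^2\E Z_{i,t+1}^2-\E(Z_{it}-\bar u_{it})^2\le\delta\,\E Z_{i,t+1}^2-\E Z_{it}^2+2p^2b^2H .
\]
Multiplying by $\delta^t$ and telescoping gives $\sum_t\delta^{t+2}\E s_{it}^2\le2p^2b^2H^2$. Now multiply (\ref{eq:ic}) by $\delta^t$, sum over $i$ and $t$, and apply the Cauchy--Schwarz inequality with $\sum_ia_{it}/k_t\le1$. We obtain
\[
g\,nH\rho\le\frac1{\sqrt{p\eps}}\,\sqrt H\,\sqrt{2np^2b^2H^2},
\]
which is the stated bound.
\end{proof}

\end{document}
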